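# Non-Stationary Streaming PCA Beyond the Cube-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study streaming PCA for a rank-$k$ spiked covariance model in $\mathbb R^p$ that drifts at speed $\gamma$. The known recovery error has order $\gamma^{1/3}$. We show that this is one case of a family of rates indexed by the smoothness $\beta>0$ of the drift, with exponent $\beta/(2\beta+1)$. For every $\beta$ we determine the minimax error up to a constant factor, jointly in dimension, rank, noise, drift and horizon. No bound on the condition number is needed. After a burn-in, a single-pass algorithm with $O(pk)$ memory attains this error. With the same memory it adapts to unknown $\gamma$ and $\beta$, at the cost of adding $\log\log T$ to $p$ and $k$. We also exhibit a uniform rotation on which the noisy power method and every time-weighted PCA stay at the cube-root rate, while our algorithm is polynomially more accurate.

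## 1 Introduction

Streaming PCA estimates a low-dimensional subspace from data that can be read only once. In array processing, power systems and finance, the subspace moves while it is being measured. Old observations then reduce noise but introduce lag.

Bienstock, Shukla and Yun (2019) quantified this trade-off for Gaussian observations with covariance $A_tA_t^\top+\sigma^2I$. In their model the spectral gap is at least $\delta$, the covariance changes by at most $\gamma$ per step, and the target is the span of $A_T$. They showed that the error stalls at order $\gamma^{1/3}$ and that the noisy power method reaches this order.

Their hard instance stands still and then abruptly starts to turn at full speed. A subspace with inertia cannot move in this way. We ask how well a subspace can be recovered at each degree of smoothness, and whether one streaming algorithm can find the best rate by itself.

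### 1.1 Our Contributions

Put $\omega=\gamma/\delta$ and $\nu=\sigma^2(\sigma^2+\delta)/\delta^2$. For $\ell\ge0$ define

$$
\varepsilon_\ell=\sqrt{\frac{(p+\ell)\nu}{T}}+\big(\omega(p+\ell)\nu\big)^{\frac{\beta}{2\beta+1}}+\big(\omega(k+\ell)\big)^{\beta}. \tag{1}
$$

Section 1.4 defines drift of smoothness $\beta$. The case $\beta=1$ is the model above.

- **The minimax rate at every smoothness.** For $T\ge Ck$, the minimax error has order $\min\{1,\varepsilon_0\}$ (Theorem 2.1 and Corollary 3.1). The one exception is $k=1$ with $p\nu<\omega^{2\beta}$. There the rate is $\sqrt{p\nu}$, and the last observation alone attains it.

- **An optimal and adaptive streaming algorithm.** We lift the observations so that a smoothly moving subspace becomes an almost stationary subspace of larger dimension. The resulting algorithm has error $O(\varepsilon_\ell)$ with probability $1-\alpha$, where $\ell=\log(8/\alpha)$ (Theorem 3.1). If $\gamma$ and $\beta$ are unknown, $\ell$ grows by about $\log\log T$. This addition to $p$ is unavoidable (Proposition 2.1).

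- **Reweighting time is not enough.** On a uniform rotation with $\sigma=\omega$, the noisy power method has error $\Omega(\omega)$ for every block size. So does PCA with any deterministic time weights, even signed ones (Proposition 2.2). Our error on this instance is $O(\omega^{3\beta/(2\beta+1)})$ for every fixed $\beta\ge1$.

### 1.2 Comparison with existing work

The strongest results we know for this problem are those of Bienstock, Jeong, Shukla and Yun (2022), which concern $\beta=1$. For $p>2k$ they prove that the first two terms of $\varepsilon_0$ are a lower bound. For the noisy power method they prove an error of

$$
\tilde O\Big(\gamma^{1/3}(\mu\delta+\sigma^2)^{1/3}(p\sigma^2+k\mu\delta)^{1/3}/\delta\Big)
$$

plus a transient term. This assumes $\delta\ge\frac{12}{17}\sigma^2$ and $\|A_tA_t^\top\|\le\mu\delta$, and it allows sub-Gaussian data. Their bounds agree up to logarithms when $\mu=O(1)$ and $p\sigma^2\gtrsim k\delta$.

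Our main advance is the sharp rate for all $\beta$. For $\beta>1$ it improves the exponent $1/3$ to $\beta/(2\beta+1)$, and for $\beta<1$ it covers rougher motion. The better exponent requires smoothness, since their lower bound forbids it over the whole class $\beta=1$. Our bounds match without logarithms, without $\mu$, and at every noise level. We treat Gaussian data only.

### 1.3 Other Related Work

The block power method was analysed for stationary data by Mitliagkas et al. (2013) and Hardt and Price (2014). For Oja's algorithm on stationary data, see Allen-Zhu and Li (2017) and Gu et al. (2026).

Smoothly varying subspaces have been estimated offline by kernel-weighted PCA (Su and Wang, 2017), by local linear smoothing of the covariance (Hu and Yao, 2022), and by sieves (Wu and Zhou, 2020). These works already exploit smoothness, in other sampling models and without a memory constraint. The first two are built on time-weighted covariances, the subject of Proposition 2.2. Blocker et al. (2023) fit Grassmannian geodesics in batch, and name recovery bounds and streaming algorithms as open directions.

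Several of our ingredients are borrowed.

- The exponent $\beta/(2\beta+1)$ and local polynomial fitting come from nonparametric regression (Stone, 1980).
- The lifted estimator is a form of total least squares (Golub and Van Loan, 1980). It reads the noise level off a smallest eigenvalue, as in Pisarenko (1973).
- Window selection is a sequential form of the method of Lepski (1990). Mazzetto and Upfal (2023) use related rules for learning under drift.
- The forward and backward subspaces in the proof of Lemma 3.2 are due to Bienstock, Shukla and Yun (2019).

### 1.4 Notation and preliminaries

We write $\|\cdot\|$ for the operator norm, $s_i$ for the $i$-th largest singular value, $A^+$ for the pseudoinverse, and $a\wedge b$ for the minimum. The projection onto a subspace $X$ is $P_X$. For subspaces of equal dimension, $d(X,Y)=\|P_X-P_Y\|=\|(I-P_X)P_Y\|$. Inside $d$, a matrix stands for its column span. The span of $\binom{I}{G}$ is $\operatorname{graph}G$.

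Fix an integer $m\ge\beta$. The constants $c,C,c_0,C_1,C_2$ are positive and depend only on $m$. Memory is counted in real numbers.

Let $1\le k<p$, $\sigma\ge0$, $\delta>0$ and $0\le\gamma\le\delta$. We observe

$$
x_t=A_tz_t+\sigma w_t,\qquad t=1,\dots,T,
$$

where the $A_t\in\mathbb R^{p\times k}$ are deterministic and the $z_t,w_t$ are independent standard Gaussian vectors. Let $M_t=A_tA_t^\top$, and let $P_t$ project onto the span of $A_t$. The class $\mathcal A_\beta(\delta,\gamma,T)$ consists of the sequences satisfying three conditions.

**D.1** $s_k(M_t)\ge\delta$ for all $t$.

**D.2** $\|M_t-M_{t'}\|\le\delta(\omega|t-t'|)^{\beta\wedge1}$ for all $t,t'$.

**D.3** There are matrices $D_j$ with $\|D_j\|\le\sqrt\delta\,\omega^j$ such that, for $0\le u<T$,

$$
\Big\|(I-P_{T-u})\Big(A_T+\sum_{1\le j<\beta}u^jD_j\Big)\Big\|\le\sqrt\delta\,(\omega u)^\beta .
$$

Condition D.3 asks only that the subspace be smooth. It holds whenever the covariance is smooth in the sense that

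$$
\Big\|M_{T-u}-M_T-\sum_{1\le j<\beta}u^jM^{(j)}\Big\|\le\delta(\omega u)^\beta,\qquad\|M^{(j)}\|\le\delta\omega^j .
$$

To see this, multiply by $I-P_{T-u}$ on the left and by $(A_T^+)^\top$ on the right. In particular, D.2 implies D.3 when $\beta\le1$. Thus $\mathcal A_1$ is exactly the class of Bienstock, Shukla and Yun (2019).

The minimax error $\mathcal R_\beta$ is the infimum of those $\varepsilon$ for which some estimator $\hat U$ has $\Pr(d(\hat U,A_T)>\varepsilon)\le1/5$ throughout $\mathcal A_\beta(\delta,\gamma,T)$. Rescaling the data leaves $\omega$ and $\nu$ unchanged, so **all lemmas and proofs take $\delta=1$**. Then $\nu=\sigma^2+\sigma^4$.

## 2 Fundamental Performance Limits

In this section $m=\lceil\beta\rceil$, and estimators may use unlimited memory. For real $n\ge1$, $0\le s\le1$ and $G\in\mathbb R^{(p-k)\times k}$ with $\|G\|\le1$, consider

$$
A_{T-u}=\begin{pmatrix}I_k\\ s\,\psi(u/n)\,G\end{pmatrix},\qquad\psi(v)=\max\{1-v,0\}^m. \tag{2}
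$$

We use Fano's inequality in the following form. If $J\ge2$ laws each have KL divergence at most $\kappa$ from a common law, then every test among them has average error probability at least $1-(\kappa+\log2)/\log J$.

**Theorem 2.1 (Lower bound).** *Suppose that $k\ge2$ or $p\nu\ge\omega^{2\beta}$. For every estimator there is a sequence in $\mathcal A_\beta(\delta,\gamma,T)$ on which*

$$
\Pr\big(d(\hat U,A_T)\ge c\min\{1,\varepsilon_0\}\big)\ge1/4 .
$$

*If $k=1$ and $p\nu<\omega^{2\beta}$, the same holds with $\sqrt{p\nu}$ in place of $\varepsilon_0$.*

**Proof.** Let $p_0=\max\{k,p-k\}\ge p/2$. By a volume comparison, the unit ball of $\mathbb R^{p_0}$ contains $16^{p_0}$ points at mutual distance at least $1/16$. Place them in a single row or column of $G$. By Lemma A.1(a), the terminal subspaces in (2) are at least $s/32$ apart. Suppose each law has divergence at most $p/4$ from the law with $G=0$. Then Fano's inequality forces error at least $s/64$ with probability at least $1/2$ on one of them.

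We treat the three terms of $\varepsilon_0$ in turn, ignoring any that vanish.

*First term.* Replace $\psi$ by $1$ and take $s=\frac12\min\{1,\sqrt{p\nu/T}\}$. Lemma 2.1 below bounds the divergence by $p/4$.

*Second term, when $p\nu\ge\omega^{2\beta}$.* Take

$$
n=\min\{(p\nu/\omega^{2\beta})^{1/(2\beta+1)},\,1/\omega\}\ge1,\qquad s=4^{-m}(\omega n)^\beta .
$$

The divergence is at most $2ns^2/\nu\le p/8$, and $s=4^{-m}\min\{1,(\omega p\nu)^{\beta/(2\beta+1)}\}$.

*Third term, when $k\ge2$.* Take $n=\min\{\lfloor k/2\rfloor,1/\omega\}$ and $s=4^{-m}(\omega n)^\beta\ge c\min\{1,(\omega k)^\beta\}$. Let $G=e_1\xi^\top$, with $\xi$ uniform on the unit sphere of $\mathbb R^k$. The data depend on $\xi$ only through $\langle\xi,z_{T-u}\rangle$ for $u<n$. Let $\Pi$ project onto the orthogonal complement of these $z_{T-u}$. Its rank is at least $k/2$, so $\Pr(\|\Pi\xi\|^2\ge1/2)\ge1/2$.

The reflection $\xi\mapsto\xi-2\Pi\xi$ preserves the joint law of $(\xi,z,w)$, the data, and $\|\Pi\xi\|$. When $\|\Pi\xi\|^2\ge1/2$, it moves the terminal subspace by at least $s/\sqrt2$. The estimate is then at distance at least $s/3$ from one of the two subspaces. So the error is at least $s/3$ with probability at least $1/4$, on average over $\xi$ and hence for some $\xi$.

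If $p\nu<\omega^{2\beta}$, the third term dominates the second. If $k=1$ and $p\nu\ge\omega^{2\beta}$, the second dominates the third. This proves the first assertion. For the last one, use the packing with $n=1$ and $s=4^{-m}\sqrt{p\nu}$. ∎

**Lemma 2.1 (Admissibility and KL divergence).** *If $\omega n\le1$ and $s\le4^{-m}(\omega n)^\beta$, then (2) lies in $\mathcal A_\beta$. If $\sigma>0$ and $\operatorname{rank}G\le1$, its law has divergence at most $\lceil n\rceil s^2/\nu$ from the law with $G=0$. With $\psi$ replaced by $1$, the sequence lies in $\mathcal A_\beta$ for every $s\le1$, and the divergence bound is $Ts^2/\nu$.*

The next two results identify the cost of not knowing the drift and the limits of time weighting. All remaining proofs are in the appendix.

**Proposition 2.1 (Price of adaptation).** *Fix $p,k,\delta,\beta$ and $\sigma>0$, and let $\ell=\log\log T$. For all large $T$ and every estimator, there are a $\gamma$ and a sequence in $\mathcal A_\beta(\delta,\gamma,T)$ on which the error is at least $c\varepsilon_\ell$ with probability at least $1/2$. For these values of $\gamma$, $\varepsilon_\ell/\varepsilon_0\to\infty$ as $T\to\infty$.*

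**Proposition 2.2 (Time-weighted methods).** *Let $p=2$, $k=\delta=1$, $0<\sigma,\omega\le1$ and $T=\lfloor1/\omega\rfloor$. The sequence*

$$
A_{T-u}=(\cos(\omega u/2),\ \sin(\omega u/2))^\top
$$

*lies in $\mathcal A_\beta$ for every $\beta\ge1$. Let $H=\sum_ta_tx_tx_t^\top$ for deterministic real $a_t$, not all zero. Let $\hat U$ be spanned by an eigenvector of $H$, or by $H\zeta$ for a unit vector $\zeta$ independent of $(x_t:a_t\ne0)$. Then with probability at least $1/2$,*

$$
d(\hat U,A_T)\ge c\min\{\sigma,\sqrt{\sigma\omega}\}.
$$

The last step of the noisy power method has the form $H\zeta$. At $\sigma=\omega$ the lower bound is $c\omega$, which is the cube-root rate $(\omega p\nu)^{1/3}$. On the same instance $\varepsilon_0\asymp\omega^{3\beta/(2\beta+1)}$.

## 3 Non-Stationary Streaming PCA

In coordinates adapted to a rough estimate $Q$, the moving subspace is the graph of a matrix that is nearly polynomial in time. If we multiply $Q^\top x_t$ by each element of a polynomial basis, the signal lies close to one fixed subspace of dimension $mk$. A single power step recovers that subspace, and we evaluate the fitted polynomial at time $T$.

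Given $\alpha\in(0,1)$ and an integer $J\ge1$, set

$$
\ell=\log\frac{8J}{\alpha},\quad B=\big\lceil C_1\big((p+\ell)\nu+k+\ell\big)\big\rceil,\quad q=p\wedge B,\quad L=\lceil6(\ell+\log q)\rceil,
$$

$$
\rho(n)=\sqrt{(p+\ell)\nu/n},\qquad\mathcal G=\{4^iB:\ i\ge0,\ 4^iB\le T/4\}.
$$

Choose $\mathcal N\subseteq\mathcal G$ with $|\mathcal N|\le J$. The *windows* $I_n=\{T-2n+1,\dots,T-n\}$, $n\in\mathcal N$, are disjoint and arrive in decreasing order of length. Cut time into blocks of length $B$, the last ending at $T$. A block is *active* if it is among the $L$ blocks immediately before some window.

For a window of length $n$, let

$$
\pi(v)=(1,v,\dots,v^{m-1})^\top,\qquad\Gamma=\frac1n\sum_{u=n}^{2n-1}\pi(u/n)\pi(u/n)^\top,\qquad\varphi(v)=\Gamma^{-1/2}\pi(v).
$$

Finally, let $\hat\lambda_r(H)$ be the smallest eigenvalue of the leading $(r+1)\times(r+1)$ submatrix of $H$.

**Algorithm 1 (Lifted power method).** Carry out the following steps as the data arrive.

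1. **Pilot.** For each active block, let $H$ be the average of $x_tx_t^\top$ over the block. If the preceding block is active, replace $Q$ by an orthonormal basis of $(H-\hat\lambda_k(H)I)Q$. Otherwise take $Q$ to be an orthonormal basis of $H\Omega$, for a fresh standard Gaussian $\Omega\in\mathbb R^{p\times k}$.

2. **Lift.** When $I_n$ begins, freeze a copy of $Q$ and complete it to an orthogonal matrix $(Q,Q_\perp)$. Put
$$
y_t=\begin{pmatrix}\varphi((T-t)/n)\otimes Q^\top x_t\\ Q_\perp^\top x_t\end{pmatrix},\qquad H=\frac1n\sum_{t\in I_n}y_ty_t^\top .
$$
Partition $H$ after its first $mk$ coordinates, and compute
$$
\hat\Theta=H_{21}\big(H_{11}-\hat\lambda_{mk}(H)I\big)^{-1},\qquad\hat U_n=\operatorname{span}\big(Q+Q_\perp\hat\Theta(\varphi(0)\otimes I_k)\big).
$$

3. **Select.** Set $\hat U\leftarrow\hat U_n$ if this is the first window or if $d(\hat U,\hat U_n)>6C_2\rho(n)$. At time $T$, output $\hat U$.

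A step that meets a rank-deficient matrix returns an arbitrary $k$-dimensional subspace.

Step 1 stores only $HQ$ (or $H\Omega$) and a corner of $H$. Step 2 stores the first $mk+1$ columns of $H$, and represents $(Q,Q_\perp)$ by $k$ Householder reflections. For fixed $m$, the memory is $O(pk)$, as is the amortized work per observation.

**Theorem 3.1 (Recovery).** *Let $0<\beta\le m$ and $T\ge2LB$. Let $n_*$ be the largest $n\in\mathcal G$ with $(\omega n)^\beta\le\rho(n)$, or $n_*=B$ if there is none. If $n_*\in\mathcal N$, then for every sequence in $\mathcal A_\beta(\delta,\gamma,T)$, with probability at least $1-\alpha$,*

$$
d(\hat U,A_T)\le C\left[\sqrt{\frac{(p+\ell)\nu}{T}}+\big(\omega(p+\ell)\nu\big)^{\frac{\beta}{2\beta+1}}+\big(\omega(k+\ell)\big)^{\beta}\right].
$$

*When $\gamma$ and $\beta$ are known, one may take $J=1$ and $\mathcal N=\{n_*\}$. The choice $J=\lceil\log T\rceil$, $\mathcal N=\mathcal G$ uses neither $\gamma$ nor $\beta$.*

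The theorem remains true if $\nu$ is replaced throughout by any upper bound on it. The exact noise variance is not needed.

**Proof sketch.** Lemma 3.2 supplies a pilot of constant accuracy. Lemma 3.3 turns it into an estimate with error $O((\omega n)^\beta+\rho(n))$. Step 3 retains an estimate that is as good as $\hat U_{n_*}$ up to a constant. Both lemmas rest on the following one, in which $\|S\|$ plays no role.

**Lemma 3.1 (An almost stationary block).** *Let $r<N$ and $K,\tau\ge1$. Let $Y=S+R+\sigma W\in\mathbb R^{N\times n}$, where $S,R$ are deterministic and*

$$
\operatorname{rank}S=r,\qquad s_r(S)\ge\sqrt n/K,\qquad\|R\|\le b\sqrt n .
$$

*Let $W$ have independent centred Gaussian columns with covariances at most $KI$, and let $\mathbb EWW^\top=nI$. Put $H=YY^\top/n$ and $\Delta=b+\sqrt{\nu(N+\tau)/n}$.*

*There are $c_K,C_K>0$ depending only on $K$ with the following property. If $\Delta\le c_K$, then with probability at least $1-6e^{-\tau}$:*

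- *$H-\hat\lambda_r(H)I$ has $r$ eigenvalues at least $1/(8K^2)$, and all others have modulus at most $C_K\Delta$;*
- *its top-$r$ eigenspace $V$ satisfies $d(V,S)\le C_K\Delta$.*

**Lemma 3.2 (Pilot).** *In the setting of Theorem 3.1, suppose $(\omega B)^\beta\le c_0$. With probability at least $1-3Je^{-\ell}$, for every $n\in\mathcal N$ the pilot at time $T-2n$ satisfies $d(Q,A_{T-2n})\le1/4$.*

**Lemma 3.3 (Lifted step).** *In the same setting, fix $n\in\mathcal G$ and a deterministic $Q$ with $d(Q,A_T)\le1/2$. If $\Delta(n):=(\omega n)^\beta+\rho(n)\le c_0$, then $d(\hat U_n,A_T)\le C_2\Delta(n)$ with probability at least $1-e^{-\ell}$.*

Here $c_0$ and $C_2$ do not depend on $C_1$, provided $C_1$ is large enough.

**Corollary 3.1 (Minimax rate).** *Let $T\ge Ck$. If $k\ge2$ or $p\nu\ge\omega^{2\beta}$, then*

$$
\mathcal R_\beta\asymp\min\Big\{1,\ \sqrt{p\nu/T}+(\omega p\nu)^{\frac{\beta}{2\beta+1}}+(\omega k)^\beta\Big\}.
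$$

*Algorithm 1 attains this rate once $T\ge C(p\nu+k)\log(2\min\{p,p\nu+k\})$. If $k=1$ and $p\nu<\omega^{2\beta}$, then $\mathcal R_\beta\asymp\sqrt{p\nu}$, attained by the span of $x_T$.*

## 4 Conclusion and Future Work

The exponent of non-stationary streaming PCA is governed by the smoothness of the drift, and linear memory suffices to attain it at every smoothness. Some questions remain. We have not shown that the logarithm in the burn-in is necessary, nor that adaptation must add $\log\log T$ to $k$ as well as to $p$. Tracking the dependence of the constants on $m$ would give rates for analytic motion.

## A Appendix

### A.1 Preliminary Results

**Lemma A.1 (Subspace geometry).**

(a) *For matrices $G,G'$ of the same size,*
$$
\frac{\|G-G'\|}{\sqrt{(1+\|G\|^2)(1+\|G'\|^2)}}\le d(\operatorname{graph}G,\operatorname{graph}G')\le\|G-G'\| .
$$

(b) *If $\|G\|\le K$ and $d(X,\operatorname{graph}G)=\eta\le1/(2+2K)$, then $X=\operatorname{graph}G'$ with $\|G'-G\|\le2(1+K)^2\eta$.*

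(c) *Let $H$ be symmetric. Suppose its eigenvalues on an invariant subspace $V$ are at least $a>0$, and those on $V^\perp$ have modulus at most $\theta a$. If $d(X,V)\le\eta<1$, then $\|Hx\|\ge a\sqrt{1-\eta^2}\|x\|$ for $x\in X$, and $d(HX,V)\le\theta\eta/\sqrt{1-\eta^2}$.*

(d) *Under D.1, both $\|(I-P_{t'})A_t\|$ and $d(A_t,A_{t'})$ are at most $\|M_t-M_{t'}\|$.*

**Proof.** (a) The distance equals $\|(I+GG^\top)^{-1/2}(G'-G)(I+G'^\top G')^{-1/2}\|$.

(b) The matrix $(-G,\ I)$ annihilates $\operatorname{graph}G$ and has norm at most $1+K$. So a unit vector $(x_1,x_2)\in X$ has $\|x_2-Gx_1\|\le(1+K)\eta\le1/2$. Hence $1\le(1+K)\|x_1\|+1/2$, that is, $\|x_1\|\ge1/(2+2K)$. Both claims follow.

(c) For a unit $x\in X$, we have $\|P_VHx\|\ge a\sqrt{1-\eta^2}$ and $\|(I-P_V)Hx\|\le\theta a\eta$.

(d) Use $(I-P_{t'})A_t=(I-P_{t'})(M_t-M_{t'})(A_t^+)^\top$, together with $P_t=A_tA_t^+$ and $\|A_t^+\|\le1$. ∎

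**Lemma A.2 (Gaussian matrices).** *Let $W\in\mathbb R^{N\times n}$ have independent centred Gaussian columns with covariances at most $KI$. Let $\tau\ge1$ and $\kappa=\sqrt{(N+\tau)/n}$. Each statement below holds with probability at least $1-2e^{-\tau}$, with $C$ absolute.*

(a) *$\|WW^\top-\mathbb EWW^\top\|\le CKn(\kappa+\kappa^2)$.*

(b) *For a fixed matrix $O$ of rank at most $N$, $\|WO\|\le C\|O\|\sqrt{K(N+\tau)}$.*

(c) *If every column covariance has rank at most $k$, then $\|W\|\le C\sqrt{K(n+k+\tau)}$.*

**Proof.** These are standard net arguments (Vershynin, 2018, Chapter 4). The unit sphere of a $j$-dimensional space has a $1/4$-net of size at most $9^j$. Passing to such nets loses at most a factor $2$ in each norm.

For (a), fix a unit $x$. Then $\|W^\top x\|^2$ is a sum of squares of independent Gaussians of variance at most $K$. Apply Bernstein's inequality and a union bound over $9^N$ points.

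For (b), $x^\top Wy$ is Gaussian with variance at most $K$ for unit $x,y$. Take nets in $\mathbb R^N$ and in the range of $O$.

For (c), fix a unit $y\in\mathbb R^n$. The covariance of $Wy$ has norm at most $K$ and trace at most $kK$. Gaussian concentration gives $\Pr(\|Wy\|>\sqrt{kK}+\sqrt{2Kx})\le e^{-x}$ for $x>0$. Take a union bound over $9^n$ points. ∎

### A.2 Proof of Lemma 2.1

Condition D.1 holds because $A_t^\top A_t\succeq I$. We have $|\psi(v)-\psi(v')|\le m|v-v'|^{\beta\wedge1}$ and $\|A_t\|\le\sqrt2$. Since $\omega n\le1$ and $3m\le4^m$,

$$
\|M_t-M_{t'}\|\le3ms(|t-t'|/n)^{\beta\wedge1}\le(\omega|t-t'|)^{\beta\wedge1},
$$

which is D.2.

For D.3, let $D_j$ have upper block $0$ and lower block $s\binom mj(-1/n)^jG$. Then $\|D_j\|\le(\omega n)^\beta n^{-j}\le\omega^j$ for $j<\beta$. The difference between $\psi(v)$ and $\sum_{j<m}\binom mj(-v)^j$ has modulus $v^m$ for $v\le1$, and at most $2^mv^{m-1}$ for $v>1$. In both cases it is at most $2^mv^\beta$. The remainder in D.3 is therefore at most $2^ms(u/n)^\beta\le(\omega u)^\beta$. A constant sequence satisfies D.2 and D.3 trivially.

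Now let the lower block of $A_t$ have rank at most one and norm $f\le s$. Let $\Sigma_1$ be the covariance of $x_t$, and $\Sigma_0$ the covariance when $G=0$. Then

$$
\operatorname{tr}\big(\Sigma_0^{-1}(\Sigma_1-\Sigma_0)\big)=\frac{f^2}{\sigma^2},\qquad\frac{\det\Sigma_1}{\det\Sigma_0}=1+\frac{f^2}{1+\sigma^2}.
$$

Using $\log(1+x)\ge x-x^2/2$, the divergence of one observation is

$$
\frac12\Big[\frac{f^2}{\sigma^2}-\log\Big(1+\frac{f^2}{1+\sigma^2}\Big)\Big]\le\frac12\Big[\frac{f^2}{\nu}+\frac{f^4}{2(1+\sigma^2)^2}\Big]\le\frac{s^2}{\nu}.
$$

Sum over the times at which $f\neq0$. ∎

### A.3 Proof of Proposition 2.1

Let $n$ range over the $J\asymp\log T$ powers of $16$ in $[\sqrt T,T]$. Put $a_n=\sqrt{\nu\ell/n}$, which is at most $1$ for large $T$. Define $\omega_n$ by $(\omega_nn)^\beta=a_n$, and use (2) with $s_n=4^{-m}a_n$ and $G=e_1e_1^\top$.

By Lemma 2.1, this sequence lies in $\mathcal A_\beta(1,\omega_n,T)$. Its divergence from the law with $G=0$ is at most $\ell/16$, which is at most $(\log J)/8$ for large $T$.

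For $n<n'$ we have $s_{n'}\le s_n/4$, so the terminal subspaces are at least $3s_n/8$ apart. The balls of radius $s_n/8$ around them are thus disjoint. By Fano's inequality, for some $n$ the error is at least $s_n/8$ with probability at least $1/2$.

At $\omega=\omega_n$,

$$
\sqrt{\nu\ell/T}\le a_n,\qquad(\omega\nu\ell)^{\frac\beta{2\beta+1}}=a_n,\qquad(\omega(k+\ell))^\beta=a_n\Big(\frac{k+\ell}{n}\Big)^\beta=o(a_n).
$$

Since $\ell/p\to\infty$, we get $\varepsilon_\ell\asymp a_n$ and $\varepsilon_0=o(a_n)$. ∎

### A.4 Proof of Proposition 2.2

Condition D.1 is clear, and D.2 holds because $\|M_t-M_{t'}\|=|\sin(\omega(t-t')/2)|$. Condition D.3 follows from Taylor's theorem and $\omega u\le1$. The target is the span of $e_1$.

For $t=T-u$, put $v_t^2=\operatorname{Var}(e_2^\top x_t)\ge\sigma^2+(\omega u)^2/9$. Comparison with an integral gives

$$
\Xi:=\sum_tv_t^{-2}\le\sigma^{-2}+\frac{3\pi}{2\sigma\omega}.
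$$

Condition on $\zeta$. Put $Z=e_2^\top H\zeta$ and $b_t=|a_t|\operatorname{Var}(\zeta^\top x_t)^{1/2}$. Centred jointly Gaussian variables satisfy $\operatorname{Var}(XY)\ge\operatorname{Var}X\operatorname{Var}Y$. By independence and Cauchy–Schwarz,

$$
\mathbb EZ^2\ge\sum_tb_t^2v_t^2\ge\Xi^{-1}\Big(\sum_tb_t\Big)^2,\qquad\mathbb E\|H\zeta\|\le\sqrt3\sum_tb_t .
$$

Carbery and Wright (2001) prove that a nonzero polynomial $Z$ of degree at most two in Gaussian variables satisfies $\Pr(|Z|\le\eta\sqrt{\mathbb EZ^2})\le C\sqrt\eta$ for all $\eta>0$, with $C$ absolute. Together with Markov's inequality, this gives $d(H\zeta,e_1)=|Z|/\|H\zeta\|\ge c\,\Xi^{-1/2}$ with probability at least $1/2$.

For an eigenvector, take $\zeta=e_1$. If the eigenvector makes angle $\theta$ with $e_1$, then $|Z|=|H_{21}|\le2\|H\||\sin\theta|$. Also $\mathbb E\|H\|\le3\sum_t|a_t|\le4\sum_tb_t$. The same two inequalities complete the proof. ∎

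### A.5 Proof of Lemma 3.1

Constants in this proof depend on $K$. Let $\Pi$ project onto the row space of $S$. Put $\Xi=R+\sigma W$ and $\kappa=\sqrt{(N+\tau)/n}$. Each of $b$, $\sigma\kappa$ and $\sigma^2\kappa$ is at most $\Delta\le1$.

Since $Y(I-\Pi)=\Xi(I-\Pi)$, we have the exact decomposition

$$
H=H_0+\sigma^2I+E,\qquad H_0=\frac{Y\Pi Y^\top}{n},\qquad E=\frac{\Xi\Xi^\top}{n}-\sigma^2I-\frac{\Xi\Pi\Xi^\top}{n}.
$$

Apply Lemma A.2(a), and Lemma A.2(b) with $O=\Pi$ and $O=R^\top$. With probability at least $1-6e^{-\tau}$, we obtain $\|\Xi\Pi\|\le C\Delta\sqrt n$ and

$$
\|E\|\le b^2+C\sigma\kappa b+C\sigma^2(\kappa+\kappa^2)+C\Delta^2\le C\Delta .
$$

For small $\Delta$, the matrix $Y\Pi=S+\Xi\Pi$ has rank $r$ and $s_r(Y\Pi)\ge\sqrt n/(2K)$. So $H_0$ is positive semidefinite of rank $r$, with

$$
s_r(H_0)\ge\frac1{4K^2},\qquad d(H_0,S)\le\frac{\|\Xi\Pi\|}{s_r(Y\Pi)}\le C\Delta .
$$

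The leading $(r+1)\times(r+1)$ submatrix of $H_0$ has smallest eigenvalue $0$. Weyl's inequality gives $|\hat\lambda_r(H)-\sigma^2|\le\|E\|$. Hence $H-\hat\lambda_r(H)I=H_0+E'$ with $\|E'\|\le C\Delta$, and a second use of Weyl's inequality gives the eigenvalue claims.

Write $(H_0+E')V=V\Lambda$ for the top $r$ eigenpairs, and let $P$ project onto the range of $H_0$. Then $(I-P)V=(I-P)E'V\Lambda^{-1}$ has norm at most $C\Delta$. The triangle inequality gives $d(V,S)\le C\Delta$. ∎

### A.6 Proof of Lemma 3.2

Here and in Section A.7, put $\tau=\ell+\log(10L)$. Then $\tau\le5\ell+\log q$, so

$$
p+\tau\le5(p+\ell),\qquad\frac{k+\tau}{B}\le\frac5{C_1}+\frac{\log B}{B},\qquad\rho(B)\le C_1^{-1/2}. \tag{3}
$$

Since $B\ge C_1$, the last two quantities are as small as we wish when $C_1$ is large. Note also that $h^\beta\le c_0<1$ implies $h^{\beta\wedge1}\le c_0^{1/m}$.

**Step 1: A single block.** Let the block end at $t'$, and put $\eta=(\omega B)^{\beta\wedge1}$. We may assume $\eta\le1/20$. Write

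$$
x_t=A_{t'}g_t+(I-P_{t'})A_tz_t+\sigma w_t,\qquad g_t=A_{t'}^+A_tz_t .
$$

The three summands are the columns of $S$, $R$ and $\sigma W$.

The covariance of $g_t$ is $I+A_{t'}^+(M_t-M_{t'})(A_{t'}^+)^\top$, which is within $\eta$ of $I$. Lemma A.2(a) in dimension $k$, together with (3), gives $s_k(S)\ge\sqrt B/2$. Lemmas A.1(d) and A.2(c) give $\|R\|\le C\eta\sqrt B$.

Condition on the $z_t$ and apply Lemma 3.1, where now $\Delta\le C(\eta+C_1^{-1/2})$. For small $c_0$ and large $C_1$, the following hold except with probability $10e^{-\tau}$:

- the $k$-th eigenvalue $a$ of $H-\hat\lambda_k(H)I$ is positive, and all later eigenvalues have modulus at most $a/4$;
- the top-$k$ eigenspace is within $1/40$ of the span of $A_{t'}$.

There are at most $JL$ active blocks. All of them have these properties except with probability $Je^{-\ell}$. Condition on such data. The matrices $\Omega$ remain standard Gaussian.

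**Step 2: Forward and backward subspaces.** Fix a window. Number the blocks from the most recent restart of the pilot to the start of the window as $0,\dots,j$, so that $j\ge L-1$. Let $H_i$ be the matrix applied in block $i$; it is unshifted for $i=0$ and shifted otherwise. Let $a_i>0$ be its $k$-th eigenvalue and $V_i$ its top-$k$ eigenspace. By Step 1 and Lemma A.1(d), $d(V_i,V_{i+1})\le1/10$.

Define $X_0=V_0$ and $F_{j+1}=V_j$, and for $1\le i\le j$ put $X_i=H_iX_{i-1}$ and $F_i=H_iF_{i+1}$. Lemma A.1(c) with $\theta=1/4$ and $\eta=1/5$ gives, by induction in each direction,

$$
d(X_i,V_i)\le1/10,\qquad d(F_{i+1},V_i)\le1/5\qquad(0\le i\le j).
$$

It also gives $\|H_ix\|\ge\frac45a_i\|x\|$ for $x\in X_{i-1}$.

If $x\perp F_i$, then $H_ix\perp F_{i+1}$ by symmetry of $H_i$. Hence

$$
\tfrac45\|H_ix\|\le\|(I-P_{V_i})H_ix\|\le\tfrac14a_i\|x\| .
$$

Since $d(F_1,V_0)<1$, every vector splits as $x=x'+x''$ with $x'\in X_0$ and $x''\perp F_1$. Applying $H_1,\dots,H_j$ in turn multiplies the ratio $\|x''\|/\|x'\|$ by at most $25/64<1/2$ each time.

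**Step 3: The random start.** The matrix $(I-P_{V_0})H_0$ has rank at most $q$ and norm at most $a_0$. Markov's inequality for the squared Frobenius norm gives, except with probability $e^{-\ell}$,

$$
\|(I-P_{V_0})H_0\Omega\|\le a_0\sqrt{kqe^\ell}.
$$

Identify $F_1$ and $V_0$ with orthonormal bases. Then $s_k(F_1^\top H_0)\ge s_k(F_1^\top H_0V_0)\ge\frac45a_0$. By rotation invariance, $s_k(F_1^\top H_0\Omega)\ge\frac45a_0s_k(\Omega')$ for a standard Gaussian $k\times k$ matrix $\Omega'$.

The distance from each column of $\Omega'$ to the span of the others is distributed as $|N(0,1)|$. All $k$ distances exceed $e^{-\ell}/k$ except with probability $e^{-\ell}$. Their reciprocals are the row norms of $\Omega'^{-1}$, so on this event $s_k(\Omega')\ge e^{-\ell}k^{-3/2}$.

Let $x=x'+x''$ be a nonzero vector in the range of $H_0\Omega$. We have $\|x'\|\ge\|F_1^\top x\|$ and $\frac45\|x''\|\le\|(I-P_{V_0})x\|$. Therefore

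$$
\|x''\|/\|x'\|\le2q^{5/2}e^{3\ell/2}.
$$

Since $2^j\ge\frac12(qe^\ell)^4$ and $e^\ell\ge8$, the ratio after $j$ steps is below $1/11$. So $H_j\cdots H_0\Omega$ has rank $k$, and its range is within $1/10$ of $X_j$. This range is the pilot, whence

$$
d(Q,A_{T-2n})\le\tfrac1{10}+\tfrac1{10}+\tfrac1{40}<\tfrac14 .
$$

A union bound over the windows completes the proof. ∎

### A.7 Proof of Lemma 3.3

Put $h=\omega n$ and $A=A_T$. For $t\in I_n$ write $v=(T-t)/n\in[1,2)$. The matrix $\Gamma$ is positive definite for each $n\ge m$, and it converges to $\int_1^2\pi\pi^\top\succ0$ as $n\to\infty$. Hence $cI\preceq\Gamma\preceq CI$ and $\|\varphi\|\le C$ on $[0,2]$. The average of $\varphi\varphi^\top$ over the window is $I_m$.

**Step 1: Graph coordinates.** Put

$$
\Lambda=Q^\top A,\qquad G=Q_\perp^\top A\Lambda^{-1},\qquad Z=Q_\perp^\top-GQ^\top .
$$

Since $d(Q,A)\le1/2$ and $s_k(A)\ge1$, we have $\|\Lambda^{-1}\|\le2$, $\|G\|\le1$ and $\|Z\|\le2$. Also $ZA=0$. In the coordinates $(Q,Q_\perp)$, the target is $\operatorname{graph}G$.

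Let $\bar E(v)=\sum_{1\le j<\beta}v^jn^jD_j$, whose $j$-th coefficient has norm at most $h^j$. Define $E_t$ by $A+E_t=P_t(A+\bar E(v))$. By D.3,

$$
\|E_t-\bar E(v)\|\le(2h)^\beta,\qquad\|E_t\|\le Ch^{\beta\wedge1}.
$$

For small $c_0$ we have $\|\Lambda^{-1}Q^\top E_t\|\le1/2$. Thus $Q^\top(A+E_t)=\Lambda(I+\Lambda^{-1}Q^\top E_t)$ is invertible, and the columns of $A+E_t$ span the range of $A_t$.

Put $g_t=\Lambda^{-1}Q^\top A_tz_t$. Its covariance is $I+\Lambda^{-1}Q^\top(M_t-M_T)Q\Lambda^{-\top}$, which lies between $I/2$ and $3I/2$ by D.2. Expressing $A_tz_t$ in the columns of $A+E_t$ gives

$$
A_tz_t=(A+E_t)(I+\Lambda^{-1}Q^\top E_t)^{-1}g_t .
$$

Multiplying by $Z$, we obtain

$$
Q_\perp^\top A_tz_t=G\Lambda g_t+\Psi_tg_t,\qquad\Psi_t=ZE_t(I+\Lambda^{-1}Q^\top E_t)^{-1}. \tag{4}
$$

**Step 2: Polynomial approximation.** We claim that there is a matrix polynomial $\bar\Psi$ of degree less than $\beta$, with coefficients of norm at most $C$, such that

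$$
\bar\Psi(0)=0,\qquad\|\Psi_t-\bar\Psi(v)\|\le Ch^\beta\quad(t\in I_n). \tag{5}
$$

For $\beta\le1$, take $\bar\Psi=0$. For $\beta>1$, truncate the Neumann series in (4) and replace $E_t$ by $\bar E(v)$. This gives

$$
\Big\|\Psi_t-Z\bar E(v)\sum_{i=0}^{m-1}\big(-\Lambda^{-1}Q^\top\bar E(v)\big)^i\Big\|\le Ch^\beta .
$$

The subtracted polynomial has degree at most $m^2$ and no constant term. Its coefficient of $v^j$ is a sum of boundedly many products. In each product, the degrees of the coefficients of $\bar E$ add up to $j$. So this coefficient has norm at most $Ch^j$. Deleting the terms with $j\ge\beta$ costs at most $Ch^\beta$, which proves (5).

Since $\varphi$ is a well-conditioned basis of the polynomials of degree below $m$, there is a matrix $\Theta$ with

$$
G+\bar\Psi(v)\Lambda^{-1}=\Theta(\varphi(v)\otimes I_k)\quad\text{for all }v,\qquad\|\Theta\|\le C .
$$

In particular, $G=\Theta(\varphi(0)\otimes I_k)$.

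**Step 3: The lifted data are almost stationary.** By (4),

$$
y_t=\binom{I}{\Theta}(I_m\otimes\Lambda)(\varphi(v)\otimes g_t)+\binom{0}{(\Psi_t-\bar\Psi(v))g_t}+\sigma\binom{\varphi(v)\otimes Q^\top w_t}{Q_\perp^\top w_t}.
$$

Take the three summands as the columns of $S$, $R$ and $\sigma W$, with $r=mk$ and $N=mk+p-k$. We check the hypotheses of Lemma 3.1.

- The vectors $\varphi(v)\otimes g_t$ are independent Gaussians. Their covariances are at most $CI$, and their average covariance is at least $I/2$. By Lemma A.2(a) and (3), the matrix they form has $s_r\ge\sqrt n/2$. So $S$ has range $\operatorname{graph}\Theta$, and $s_r(S)\ge\sqrt n/4$.
- By (5) and Lemma A.2(c), $\|R\|\le Ch^\beta\sqrt n$.
- The columns of $W$ are independent of the $z_t$ and have covariances $\operatorname{diag}(\varphi\varphi^\top\otimes I_k,\ I_{p-k})$. These are at most $CI$ and average to $I$.

Condition on the $z_t$ and apply Lemma 3.1. By (3), its parameter $\Delta$ is at most $C\Delta(n)$. The total failure probability is at most $10e^{-\tau}\le e^{-\ell}$.

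**Step 4: One power step.** Let $V$ be the top-$r$ eigenspace of $H$, and let $X=\operatorname{graph}0$. We have

$$
d(X,\operatorname{graph}\Theta)=\|\Theta\|/\sqrt{1+\|\Theta\|^2}\le1-c,
$$

so $d(X,V)\le1-c/2$ for small $c_0$. By Lemmas 3.1 and A.1(c), the subspace $(H-\hat\lambda_r(H)I)X$ has dimension $r$ and is within $C\Delta(n)$ of $\operatorname{graph}\Theta$.

By Lemma A.1(b), this subspace is a graph. Hence $H_{11}-\hat\lambda_r(H)I$ is invertible, the subspace is $\operatorname{graph}\hat\Theta$, and $\|\hat\Theta-\Theta\|\le C\Delta(n)$. Finally, Lemma A.1(a) gives

$$
d(\hat U_n,A_T)\le\|(\hat\Theta-\Theta)(\varphi(0)\otimes I_k)\|\le C_2\Delta(n).\qquad∎
$$

### A.8 Proof of Theorem 3.1

We may assume $\varepsilon_\ell\le1$, since $d\le1$.

**Step 1: The best window.** Let $n_0=((p+\ell)\nu/\omega^{2\beta})^{1/(2\beta+1)}$, with $n_0=\infty$ if $\omega=0$. Then $(\omega n)^\beta\le\rho(n)$ exactly when $n\le n_0$.

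If $n_0\ge B$, then $n_*\ge\frac14\min\{n_0,T/4\}$. So $\Delta(n_*)\le2\rho(n_*)$ is at most $C$ times the first two terms of (1).

If $n_0<B$, then $n_*=B$ and

$$
\Delta(B)\le2(\omega B)^\beta\le C(\omega(p+\ell)\nu)^\beta+C(\omega(k+\ell))^\beta .
$$

Because $\omega(p+\ell)\nu\le1$, this is at most $C$ times the last two terms of (1).

In both cases $\Delta(n_*)\le C\varepsilon_\ell$. If $\Delta(n_*)>c_0/2$, the theorem holds trivially after enlarging $C$. Assume from now on that $\Delta(n_*)\le c_0/2$.

**Step 2: All shorter windows are accurate.** Take $C_1\ge4/c_0^2$. For $B\le n\le n_*$,

$$
\Delta(n)\le(\omega n_*)^\beta+\rho(B)\le c_0 .
$$

On the event of Lemma 3.2, the pilot of each such window satisfies

$$
d(Q,A_T)\le1/4+(2\omega n)^{\beta\wedge1}\le1/2 .
$$

Each pilot is independent of the observations in its own window. So Lemma 3.3 applies conditionally on any value of that pilot with $d(Q,A_T)\le1/2$. Except with probability $4Je^{-\ell}\le\alpha$,

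$$
d(\hat U_n,A_T)\le C_2\Delta(n)\qquad\text{for all }n\in\mathcal N\text{ with }n\le n_* .
$$

**Step 3: Selection.** Just after window $n_*$ is processed, the stored estimate is within $6C_2\rho(n_*)$ of $\hat U_{n_*}$, whatever happened earlier. Hence

$$
d(\hat U,A_T)\le6C_2\rho(n_*)+C_2\Delta(n_*)\le7C_2\Delta(n_*). \tag{6}
$$

Suppose a later window $n$ exists. Then $n\le n_*/4$ and $n_*>B$, so $n_*\le n_0$. Consequently

$$
\Delta(n_*)\le2\rho(n_*),\qquad\Delta(n)\le2\rho(n),\qquad\rho(n)\ge2\rho(n_*).
$$

It follows that

$$
d(\hat U,\hat U_n)\le8C_2\rho(n_*)+2C_2\rho(n)\le6C_2\rho(n).
$$

So the stored estimate is never replaced again, and (6) bounds the output by $C\varepsilon_\ell$.

The only property of $\nu$ used in Sections A.5–A.8 is $\nu\ge\sigma^2+\sigma^4$. This justifies the remark after the theorem. ∎

### A.9 Proof of Corollary 3.1

The lower bounds are Theorem 2.1. For the upper bounds, take $\alpha=1/5$ and $J=1$. Then $\ell=\log40$, $\varepsilon_\ell\le C\varepsilon_0$ and $B\asymp p\nu+k$.

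If $T\ge2LB$, apply Theorem 3.1. This also gives the stated burn-in.

If $4B\le T<2LB$, store the block preceding $I_{n_*}$ and use its top-$k$ eigenspace as the pilot. Step 1 of Section A.6 replaces Lemma 3.2, and Section A.8 is otherwise unchanged.

If $Ck\le T<4B$ with $C$ large, then $T=O(p\nu)$. So $\varepsilon_0\ge c$, and any estimator attains the rate.

Finally, let $k=1$. The distance from $A_Tz_T$ to the span of $x_T$ is at most $\sigma\|w_T\|$. Hence $d(x_T,A_T)\le\sigma\|w_T\|/|z_T|$, which is at most $C\sqrt{p\nu}$ with probability at least $4/5$. ∎
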